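# A Method for a Class of Dense Polynomial Saddle-Point Problems in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized algorithm for saddle-point problems whose objective is a polynomial of fixed even degree $d\ge4$ in $n$ variables that is convex–concave on the whole space. The feasible sets are bounded, have known strictly feasible points, and are described by separation oracles and convex polynomial inequalities of degree at most $d$. After one linear change of variables per polynomial, the algorithm reaches duality gap $\epsilon$ in a number of real arithmetic operations that is linear in the dense input size, up to factors polylogarithmic in the data and in $1/\epsilon$. A change of variables costs $O(n^{d+0.2})$ operations, and $n^{d+o(1)}$ if the matrix multiplication exponent is 2. The best general bound known to us was of order $n^{d+1}$ per polynomial, even for minimization. The proof rests on a normal form for monotone polynomial maps that is sharp up to logarithms.

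**Key Words.** Saddle-point problems, convex polynomial programming, monotone operators, cutting-plane methods, randomized algorithms, robust optimization.

## 1. Introduction

We study the arithmetic cost of solving nonlinear saddle-point problems with polynomial data. For a large class of them, we show that solving the problem costs little more than rewriting it in another basis.

Consider the problem

$$\min_{x\in\mathcal X}\ \max_{y\in\mathcal Y}\ \phi(x,y),\tag{1}$$

where $\phi$ is convex in $x$ and concave in $y$. Halldórsson and Tütüncü (Ref. 1) met such a problem, with a cubic $\phi$, in robust quadratic programming. Using the theory of self-concordance (Refs. 2 and 3), they proved that a short-step Newton method needs polynomially many iterations. They left the efficient computation of the steps to future work. Their argument depends on the Hessian of a cubic being affine; see also Ref. 4. It stops at degree three. For $\phi(x)=x^4$ on $[-1,1]$, the sum of $t\phi$ and the logarithmic barrier has, at $x=t^{-1/2}$, a bounded second derivative and a third derivative of order $\sqrt t$.

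Much less is known from degree four on. Nesterov (Ref. 5) pointed out the lack of methods for minimizing a general convex polynomial. Slot, Steurer, and Wiedmer (Ref. 6) proved solution bounds that make the ellipsoid method polynomial for this problem over any polyhedron. On bounded sets, the fastest general methods known to us are cutting-plane methods (Refs. 7–9). They evaluate about $n$ gradients per digit of accuracy, each at a point that depends on the previous answers. A polynomial of degree $d$ in $n$ variables has $\Theta(n^d)$ coefficients, so the total is of order $n^{d+1}$. Faster methods exist for $\ell_p$ regression and for quartics with a structured or well-conditioned leading part (Refs. 10–12). The bounds for higher-order methods (Ref. 13) count oracle calls and depend polynomially on smoothness constants.

We remove the extra factor $n$, apart from one change of basis. Let $\mathsf M_d(n)$ be the cost of multiplying an $n\times n$ matrix by an $n\times n^{d-1}$ matrix. A linear change of variables in a polynomial of degree $d$ costs $O(\mathsf M_d(n))$. Suppose that $d\ge 4$ is fixed and even, that $\phi$ is convex–concave on the whole space, and that the feasible set is bounded, strictly feasible, and has $m$ convex polynomial constraints. Theorem 3.2 shows that (1) can be solved, with high probability, in

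$$O\big((m+1)\,\mathsf M_d(n)\big)+\tilde O\big((m+1)\,n^d\big)$$

real arithmetic operations. The first term does not depend on the accuracy. The second is the dense input size, up to logarithms. One has $\mathsf M_d(n)=O(n^{d+0.2})$ for all $d\ge4$ (Ref. 14), and the excess in the exponent tends to zero as $d$ grows (Ref. 15). The result is analogous to the solution of linear programs in matrix multiplication time (Ref. 16). It also covers monotone polynomial variational inequalities.

The main new ingredient is Theorem 2.1. For a positive-definite convex form of degree $d$, it gives an easily computed basis in which the form dominates $|x|^d$, while the mean square of the entries of its coefficient tensor is only $\tilde O(1/n)$. In this basis, a fraction $\tilde O(1/n)$ of the coefficients is enough to produce a valid cutting plane.

Several other ingredients are borrowed. The basis is related to the Lewis position for subspaces of $L_p$ (Ref. 17). Sampling coefficients goes back to Ref. 18, and sampling relative to an anchor point appears in Ref. 19, both for matrix games. The random Hadamard transform is from Ref. 20. That a noisy cut need only be accurate in the direction of the solution is used in Ref. 21. Our outer loop is a form of iterative refinement (Ref. 10).

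Section 2 states the assumptions and proves the normal form. Section 3 gives the algorithm and its analysis. Section 4 treats a robust portfolio model with higher moments, and Section 5 discusses the limits of the result.

## 2. Problem Formulation

Write $z=(x,y)\in\mathbb R^n$, with $n\ge2$, and fix an even integer $d\ge4$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|_F$ is the Euclidean norm of the entries of a matrix or tensor. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We make three assumptions.

**(A1)** We have $\phi=\phi_0+\psi$. The polynomial $\phi_0$ has degree at most $d$ and is convex–concave on $\mathbb R^n$. The function $\psi$, which may be zero, is continuously differentiable and is given by a gradient oracle. It need only be convex–concave on a compact convex set $\mathcal Z_0=\mathcal X_0\times\mathcal Y_0$, which is given by a separation oracle.

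**(A2)** The feasible set is

$$\mathcal Z=\mathcal X\times\mathcal Y=\{z\in\mathcal Z_0:\ p_k(z)\le0,\ k=1,\dots,m\}.$$

Each $p_k$ is a polynomial in $x$ or in $y$, of degree at most $d$ and convex on the whole space.

**(A3)** A known number $L\ge2$ bounds the absolute values of all coefficients, and bounds $|z|$ and $|\nabla\psi(z)|$ on $\mathcal Z_0$. The ball of radius $1/L$ about the origin lies in $\mathcal Z_0$, and $p_k(0)\le-1/L$ for all $k$.

Accuracy is measured by the duality gap

$$\nu(x,y)=\max_{y'\in\mathcal Y}\phi(x,y')-\min_{x'\in\mathcal X}\phi(x',y).$$

Given an accuracy $\epsilon$ and a failure probability $\delta$ in $(0,1/2)$, the notation $\tilde O$ hides a power of $\log(n(m+1)L/(\epsilon\delta))$ that depends only on $d$. We count real arithmetic operations, square roots, comparisons, and draws of uniform random numbers.

Put

$$F=(\nabla_x\phi,-\nabla_y\phi),\qquad V_0=(\nabla_x\phi_0,-\nabla_y\phi_0),\qquad V_k=\nabla p_k.$$

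The maps $V_0,\dots,V_m$ are monotone on $\mathbb R^n$, and $F-V_0$ is monotone on $\mathcal Z_0$.

**2.1. Monotone Polynomial Maps.** Throughout this section, $V$ is a polynomial map of degree at most $d-1$ that is monotone on $\mathbb R^n$. The letters $x$ and $y$ here denote arbitrary vectors. The symmetric part $H(z)$ of the Jacobian of $V$ is positive semidefinite. Define

$$N(b,x):=\langle V(b+x)-V(b),x\rangle=\int_0^1x^TH(b+sx)x\,ds\ge0 .$$

The homogeneous part $V^\circ$ of degree $d-1$ is monotone, since it is the limit of $s^{1-d}V(sx)$ as $s\to\infty$. We call

$$q(x):=\langle V^\circ(x),x\rangle$$

the leading form of $V$. The first lemma is a leading-coefficient counterpart of Lemma 5 in Ref. 22.

**Lemma 2.1.** There is a constant $c_0\in(0,1]$, depending only on $d$, such that

$$N(b,x)\ge\int_0^1(1-s)\,x^TH(b+sx)x\,ds\ge c_0\,q(x),\qquad\forall b,x .$$

**Proof.** The polynomial $h(s)=x^TH(b+sx)x$ is nonnegative and has degree at most $d-2$. Its coefficient of $s^{d-2}$ is $(d-1)q(x)$. The quantity $\int_0^1(1-s)|h(s)|\,ds$ is a norm on the polynomials of degree at most $d-2$, so it bounds each coefficient up to a constant. □

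The next lemma says that a direction which is flat along one line is flat everywhere. Related local-to-global properties of convex polynomials appear in Ref. 6.

**Lemma 2.2.** If $N(b,x)=0$ for some $b$, then $H(z)x=0$ for every $z$.

**Proof.** Translate so that $b=0$, and write $V(sx)=\sum_j c_js^j$. The polynomial $\langle V(sx),x\rangle$ is constant on $[0,1]$, hence equal to a constant $a$ everywhere. Monotonicity between $z$ and $sx$ gives

$$\langle V(sx),z\rangle+s\big(\langle V(z),x\rangle-a\big)\le\langle V(z),z\rangle,\qquad\forall s\in\mathbb R .$$

If the last nonzero coefficient $c_j$ had $j\ge2$, the choice $z=c_j$ would make the left side unbounded above. So the left side is affine in $s$, and its slope must vanish. This means that $\langle V(z),x\rangle=a-\langle c_1,z\rangle$. Thus $x^TH(z)x$ does not depend on $z$, and it is zero at $z=0$. Since $H(z)\succeq0$, the claim follows. □

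A compactness argument in dimension at most three makes this quantitative, with constants free of $n$.

**Lemma 2.3.** For each $\eta>0$, there is a constant $C_\eta$, depending only on $d$ and $\eta$, with the following property. Let $k\le3$, and let $z,b_1,\dots,b_k$ lie in the set $\{b+\sum_{j=1}^ks_jx_j:\ |s_j|\le1\}$. Then

$$x_1^TH(z)x_1\le C_\eta N(b_1,x_1)+\eta\sum_{j=2}^kN(b_j,x_j).$$

**Proof.** Let $X=[x_1,\dots,x_k]$. Replacing $V$ by the monotone map $s\mapsto X^TV(b+Xs)$, we may assume that $n=k$, $b=0$, and $x_j=e_j$.

The possible matrix polynomials $H$ form a closed cone in a finite-dimensional space, because they are the pointwise positive-semidefinite elements of a linear subspace. By homogeneity, normalize $H$ to have norm one. The data $(H,z,b_1,\dots,b_k)$ then range over a compact set, on which the numbers $N_j=N(b_j,e_j)$ are continuous. By Lemma 2.2, $\sum_jN_j>0$ on this set.

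Consider the compact subset where $H_{11}(z)\ge\eta\sum_jN_j$. There $H_{11}(z)>0$, so $N_1>0$ by Lemma 2.2, and $H_{11}(z)/N_1$ is bounded. Off this subset, the inequality holds with $C_\eta=\eta$. □

**2.2. Gaussian Estimates.** Let $g$ be a standard Gaussian vector, and put $M=\mathbb EH(g)$. For an orthogonal projector $\Pi$, the vectors $\Pi g$ and $(I-\Pi)g$ are independent. Gaussian integration by parts therefore gives

$$\mathbb EN\big((I-\Pi)g,\Pi g\big)=\mathbb E\langle V(g),\Pi g\rangle=\operatorname{tr}(\Pi M).\tag{2}$$

The next lemma limits the correlation between $H(g)$ and a linear function of $g$. It is false for general positive-semidefinite matrix polynomials, as $H(g)=gg^T$ and $U=I$ show.

**Lemma 2.4.** For every $n\times n$ matrix $U$,

$$\mathbb E\big[(Ug)^TH(g)(Ug)\big]\le C\log n\,\Big[\operatorname{tr}(U^TMU)+\operatorname{tr}(UMU^T)+\frac{\operatorname{tr}M}{n}\|U\|_F^2\Big].$$

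**Proof.** Denote the left side by $Q(U)$. It is a positive-semidefinite quadratic form in $U$.

First, suppose that $U^TU=\Pi$ and $UU^T=\Pi'$ are orthogonal projectors. Put $b=(I-\Pi)g$ and $b'=(I-\Pi')g$. Lemma 2.3, with $x_1=Ug$ and $x_2=\Pi g$, gives

$$(Ug)^TH(g)(Ug)\le C\big[N(b,Ug)+N(b,\Pi g)\big].$$

The vector $Ug=U\Pi g$ is independent of $b$. Hence $(b,Ug)$ has the law of $(b,\Pi'\tilde g)$, where $\tilde g$ is an independent copy of $g$.

Apply Lemma 2.3 again, with center $g$, vectors $\Pi'\tilde g,\Pi'g,\Pi g$, and base points $b',b',b$. Take $z=b+s\Pi'\tilde g$ and integrate over $s\in[0,1]$. We obtain

$$N(b,\Pi'\tilde g)\le C\big[N(b',\Pi'\tilde g)+N(b',\Pi'g)+N(b,\Pi g)\big].$$

The first two terms on the right have the same law. By (2),

$$Q(U)\le C\big[\operatorname{tr}(\Pi M)+\operatorname{tr}(\Pi'M)\big].\tag{3}$$

Now let $U=\sum_i\sigma_iu_iv_i^T$ be a singular value decomposition, with $\sigma_1$ largest. Suppose that $\sigma_i\le s$ for all $i$ in a set $J$. Then $U_J=\sum_{i\in J}\sigma_iu_iv_i^T$ is a convex combination of the matrices $s\sum_{i\in J}\pm u_iv_i^T$. By (3) and convexity,

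$$Q(U_J)\le Cs^2\sum_{i\in J}\big(u_i^TMu_i+v_i^TMv_i\big).$$

Put the singular values not exceeding $\sigma_1/\sqrt n$ in one group, which contributes at most $C\sigma_1^2\operatorname{tr}M/n$. Split the others into $O(\log n)$ groups, within each of which they differ by a factor of at most two. These groups contribute in total at most $C[\operatorname{tr}(U^TMU)+\operatorname{tr}(UMU^T)]$. Finally, $Q(U)$ is at most the number of groups times $\sum_JQ(U_J)$. □

For the rest of this section, $V$ is homogeneous of degree $d-1$. Write

$$\langle V(x),u\rangle=T(u;x,\dots,x),$$

where the tensor $T$ is symmetric in its last $d-1$ arguments. For any tensor $T$ and matrix $A$, let $T_A$ be the tensor obtained by applying $A$ to every argument. It represents the monotone map $A^TV(A\,\cdot)$.

**Lemma 2.5.** Suppose that $\operatorname{tr}M\le K_0n$, and let $\Lambda=(I+M)^{-1/2}$. Then

$$\|T_\Lambda\|_F^2\le Cn\log^{d-2}n,$$

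where $C$ may also depend on $K_0$.

**Proof.** Put $k=d-2$. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors, and let $z=g_1+\dots+g_k$. By homogeneity, $\mathbb EH(z)=k^{k/2}M$. For a tensor $W$, define

$$[W]^2=\|W\|_F^2+\sum_l\|W^{(l)}\|_F^2,$$

where $W^{(l)}$ is obtained by applying $M^{1/2}$ to argument $l$ only. We claim that, for $0\le j\le k$ and every $W$ of order $j+1$, the vector $w=W(\cdot\,;g_1,\dots,g_j)$ satisfies

$$\mathbb E\big[w^TH(z)w\big]\le C(\log n)^j\,[W]^2.\tag{4}$$

This is clear for $j=0$. For $j\ge1$, write $w=Ug_j$, where $U$ depends only on $g_1,\dots,g_{j-1}$. Condition on all the Gaussian vectors except $g_j$, and apply Lemma 2.4 to the corresponding translate of $V$. Taking expectations, we see that the left side of (4) is at most $C\log n$ times the sum of $\mathbb E[w'^TH(z)w']$ over the three families

$$w'=Ue_a,\qquad w'=U^Te_a,\qquad w'=n^{-1/2}U_{ab}\,e_i,\qquad 1\le a,b,i\le n.$$

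Each $w'$ equals $W'(\cdot\,;g_1,\dots,g_{j-1})$ for a fixed tensor $W'$ of order $j$. The sum of $[W']^2$ is at most $[W]^2$ over each of the first two families. Over the third, it is at most $[W]^2+(\operatorname{tr}M/n)\|W\|_F^2$. So (4) follows by induction.

Next, write $u^TH(x)v=S(u,v;x,\dots,x)$, with $S$ symmetric in its last $k$ arguments. Fix $u$, and let $S^u=S(u,\cdot\,;\cdot,\dots,\cdot)$. Put

$$\sigma=\|(S^u)_\Lambda\|_F,\qquad W=(S^u)_{\Lambda^2},\qquad w=W(\cdot\,;g_1,\dots,g_k).$$

Since $\Lambda\preceq I$ and $\Lambda M\Lambda\preceq I$, we have $[W]^2\le(k+2)\sigma^2$.

Expand $H(z)$ in $g_1,\dots,g_k$. Only terms that are odd in every $g_j$ contribute to $\mathbb E[u^TH(z)w]$. As the total degree is $k$, these terms are multilinear. Hence

$$\mathbb E\big[u^TH(z)w\big]=k!\,\langle S^u,W\rangle=k!\,\sigma^2 .$$

The Cauchy–Schwarz inequality for the form $H(z)$, together with (4), now gives

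$$\sigma^2\le C(\log n)^k\,u^TMu.$$

Summing over $u=\Lambda e_1,\dots,\Lambda e_n$, we get $\|S_\Lambda\|_F^2\le Cn\log^kn$.

Finally, $2S(u,v;\dots)=(d-1)[T(u;v,\dots)+T(v;u,\dots)]$. This yields the classical identity behind the Korn inequality,

$$(d-1)\,T(u;v,r,\dots)=S(u,v;r,\dots)+S(u,r;v,\dots)-S(v,r;u,\dots).$$

Therefore $(d-1)\|T_\Lambda\|_F\le3\|S_\Lambda\|_F$. □

**2.3. Normal Form.** We now find a basis in which the form is large and its coefficients are small.

**Theorem 2.1.** Let $V$ be a homogeneous monotone polynomial map of degree $d-1$ on $\mathbb R^n$. Suppose that $\mu|x|^d\le q(x)\le\bar\mu|x|^d$, with $\mu>0$ known. In $O(n^d\log(2\bar\mu/\mu))$ operations, one can compute deterministically an invertible matrix $A$ such that

$$q(Ax)\ge|x|^d\quad\forall x,\qquad\qquad\|T_A\|_F^2\le Cn^{d-1}\log^{d-2}n.\tag{5}$$

**Proof.** Here $q(x)=N(0,x)$. Lemma 2.3, with the two vectors $x,y$ and center $0$, gives

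$$x^TH(y)x\le C[q(x)+q(y)],\tag{6a}$$

$$q(x+y)\le C[q(x)+q(y)],\tag{6b}$$

$$q(x)\le C_\eta N(y,x)+\eta\,q(y).\tag{6c}$$

For (6b), integrate $(x+y)^TH(x+y)\le2x^THx+2y^THy$ along the segment from $0$ to $x+y$. For (6c), take $b_1=y$, $b_2=0$, and integrate along the segment from $0$ to $x$.

If $y'$ and $y''$ are independent centered Gaussian vectors, then $2y'=(y'+y'')+(y'-y'')$ and (6b) give

$$\mathbb Eq(y')\le C\,\mathbb Eq(y'+y'').\tag{7}$$

Thus decreasing the covariance increases $\mathbb Eq$ by at most a constant factor.

Call a matrix $P\succeq0$ admissible if $x^TPx\le q(x)^{2/d}$ for all $x$. Given an admissible $P\succ0$, let $y$ be centered Gaussian with covariance $P^{-1}$, and put

$$M=\mathbb EH(y),\qquad\Phi=\mathbb Eq(y)=\operatorname{tr}(MP^{-1}).$$

Average (6a) over $y$, with $x$ scaled so that $q(x)=\Phi$. This shows that

$$\hat M:=M/(C_1\Phi^{1-2/d})$$

is admissible, for a constant $C_1$. So is

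$$P_+:=(P+\hat M)/2 .$$

The matrix $M$ is a constant multiple of the contraction of $S$ with $(d-2)/2$ copies of $P^{-1}$. Hence this update costs $O(n^d)$.

We claim that there is a constant $K$ such that the update at least halves $\Phi$ whenever $\Phi>(Kn)^{d/2}$. For the analysis, use coordinates in which $P=I$. Let $\Pi$ project onto the eigenvectors of $M$ with eigenvalue at least $\vartheta\Phi/n$, where $\vartheta>0$ is chosen below. Then

$$\operatorname{tr}((I-\Pi)M)\le\vartheta\Phi,\qquad P_+^{-1}\preceq2(I-\Pi)+\beta\Pi,\qquad\beta:=2C_1/(\vartheta K).$$

Using (7) and (6b), and then (6c), (2), and (7), we find

$$\Phi_+\le C\big[\mathbb Eq((I-\Pi)g)+\beta^{d/2}\,\mathbb Eq(\Pi g)\big]\le C\big[C_\eta\vartheta+\eta+\beta^{d/2}\big]\Phi .$$

Choose first $\eta$ small, then $\vartheta$ small, and then $K$ large. This proves the claim.

Start from $P=\mu^{2/d}I$, for which $\Phi\le C(\bar\mu/\mu)n^{d/2}$. After $O(\log(2\bar\mu/\mu))$ updates, we have $\Phi\le(Kn)^{d/2}$. Perform one more update, and compute a Cholesky factor $A$ with $AA^T=P_+^{-1}$. The first part of (5) holds because $P_+$ is admissible.

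For the second part, again take $P=I$. The map $V/(C_1\Phi^{1-2/d})$ has average symmetrized Jacobian $\hat M$, and $\operatorname{tr}\hat M\le Kn/C_1$. Up to an orthogonal factor on the right, $A=\sqrt2\,(I+\hat M)^{-1/2}$. Lemma 2.5 gives

$$\|T_A\|_F^2\le C\,\Phi^{2-4/d}\,n\log^{d-2}n\le Cn^{d-1}\log^{d-2}n .\qquad\square$$

The exponent $d-1$ in (5) is sharp. Take $V(x)=(x_1^{d-1},\dots,x_n^{d-1})$, and let $A$, with rows $a_i$, satisfy the first part of (5). Testing that inequality on $A^{-1}s$, for a random sign vector $s$, gives $\|A^{-1}\|_F^d\le n$. Hence $\|A\|_F^2\ge n^{2-2/d}$, and

$$\|T_A\|_F^2=\sum_{i,j}\langle a_i,a_j\rangle^d\ge\sum_i|a_i|^{2d}\ge n^{d-1}.$$

## 3. Algorithm and Its Analysis

**3.1. Sampling and Cutting Planes.** The normal form lets us estimate the leading part of a monotone map without reading most of its coefficients.

**Lemma 3.1.** Let $V$ be a monotone polynomial map of degree at most $d-1$ on $\mathbb R^n$, with $\mu|x|^d\le q(x)\le\bar\mu|x|^d$ and $\mu>0$ known. Let $\theta,\delta'\in(0,1/2)$, and put $\ell=\log(n/\delta')$. In

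$$O\big(\mathsf M_d(n)+n^d\log(n\bar\mu/\mu)\big)$$

operations, one can build a norm $\|\cdot\|$, computable in $O(n^2)$ operations, and a randomized estimator $\tilde V^\circ$ with the following properties.

(i) For all $u$, we have $c\mu n^{-d}|u|^d\le\|u\|^d\le c_0q(u)$.

(ii) A call $\tilde V^\circ(\xi)$ costs $O(n^{d-1}\ell^{2d}/\theta^2)$, and always $|\tilde V^\circ(\xi)|\le n^C\bar\mu|\xi|^{d-1}$.

(iii) Except on an event of probability $\delta'$ in the preprocessing, the following holds. For any $\xi$ and $u$ fixed before a call, with probability at least $1-\delta'$,

$$\big|\langle\tilde V^\circ(\xi)-V^\circ(\xi),u\rangle\big|\le\theta\,\|\xi\|^{d-1}\|u\|.\tag{8}$$

**Proof.** Apply Theorem 2.1 to $V^\circ$. Put $B=A^{-1}$ and $\|u\|=c_0^{1/d}|Bu|$. Property (i) follows from

$$\max\{|Bu|^d,\ \mu|u|^d\}\le q(u)\le\|T_A\|_F\,|Bu|^d .$$

Compute $T_A$ by $d$ rectangular matrix products. Pad this tensor, and the vectors $Bu$, with zeros, so that we may treat $n$ as a power of two. Let $R_1,\dots,R_d$ be the orthogonal Hadamard matrix multiplied on the right by independent random diagonal sign matrices. In $O(n^d\log n)$ operations, compute the tensor $T'$ defined by

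$$T'(R_1x_1;R_2x_2,\dots,R_dx_d)=T_A(x_1;x_2,\dots,x_d).$$

Each entry of $T'$ is a polynomial of degree $d$ in the signs, with second moment $\|T_A\|_F^2/n^d$. For $r\ge2$, the $L^r$ norm of such a polynomial is at most $(r-1)^{d/2}$ times its $L^2$ norm (Ref. 23, Theorem 9.21). Take $r$ of order $\ell$. The Markov inequality, a union bound, and (5) show that, with probability at least $1-\delta'$,

$$\max|T'_{i_1\dots i_d}|\le C\ell^{d-1}/\sqrt n .\tag{9}$$

Given $\xi\neq0$, put $x^j=R_jB\xi$ for $j=2,\dots,d$. A sample for coordinate $i$ draws independent indices $a_j$, with probabilities $|x^j_{a_j}|/\|x^j\|_1$, and returns

$$T'_{i\,a_2\dots a_d}\prod_{j=2}^d\|x^j\|_1\operatorname{sign}(x^j_{a_j}).$$

Let $v_i$ be the mean of $s$ such samples, drawn independently for all $i$. Return $\tilde V^\circ(\xi)=B^TR_1^Tv$, and return zero if $\xi=0$. This estimator is unbiased.

Under (9), each sample is bounded by $C\ell^{d-1}n^{(d-2)/2}|B\xi|^{d-1}$. The error in (8) is $\sum_i(R_1Bu)_i(v_i-\mathbb Ev_i)$, a sum of $ns$ independent centered terms. By the Hoeffding inequality, (8) fails with probability at most

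$$2\exp\big(-c\,\theta^2s/(\ell^{2d-2}n^{d-2})\big).$$

So $s=\lceil Cn^{d-2}\ell^{2d-1}/\theta^2\rceil$ suffices. Each sample costs $O(\log n)$, which gives the cost in (ii). The bound on $|\tilde V^\circ(\xi)|$ follows from $\max|T'_{i_1\dots i_d}|\le\|T_A\|_F$ and $|Bu|^d\le\bar\mu|u|^d$. □

We use the following guarantee of the Vaidya method (Ref. 7). Let $\mathcal Q=[-L,L]^n$ and $0<r<1$. The method queries $O(n\log(nL/r))$ points $z_j\in\mathcal Q$, at a cost of $O(n^3)$ operations each. Whatever nonzero vectors $h_j$ are returned, the set

$$\{w\in\mathcal Q:\ \langle h_j,w-z_j\rangle\le0\ \ \forall j\}$$

contains no ball of radius $r$. From such a run, we extract an accuracy certificate in the sense of Ref. 8.

**Lemma 3.2.** Let $\rho,\tau\in(0,1)$ and $G\ge1$. Suppose that each answer satisfies $|h_j|\le G$ and is labeled productive or nonproductive. Suppose also that the nonproductive answers are nonzero, and that their cuts retain a ball in $\mathcal Q$ with radius $\rho$ and center $z^\circ$. Then one can compute convex weights $\alpha_j$ on the productive steps such that

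$$\sum_j\alpha_j\langle h_j,z_j-z^\circ\rangle\le\tau .$$

Up to powers of $\log(nLG/(\rho\tau))$, this takes $O(n)$ queries and $O(n^4)$ operations.

**Proof.** If a productive answer is zero, give it weight one. Otherwise, let $D$ be the diameter of $\mathcal Q$, put $\kappa=\tau/(2GD)$, and run the method with $r=\kappa\rho$. There is at least one productive step. Scale the nonproductive answers $h_i$ to unit length, and let $\mathcal Q'$ be the part of $\mathcal Q$ that their cuts retain. Define

$$\sigma=\max_{w\in\mathcal Q'}\ \min_{j\text{ productive}}\langle h_j,z_j-w\rangle .$$

Then $\sigma\le\tau/2$. Otherwise, shrinking the given ball by the factor $\kappa$ toward a maximizer would give a ball of radius $r$ retained by all cuts.

By linear programming duality, $\sigma$ is the minimum, over convex weights $\alpha$ and multipliers $\pi\ge0$, of

$$\max_{w\in\mathcal Q}\Big[\sum_j\alpha_j\langle h_j,z_j-w\rangle+\sum_i\pi_i\langle h_i,z_i-w\rangle\Big].$$

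Since $\langle h_i,z_i-z^\circ\rangle\ge\rho$, an optimal $\pi$ has $\sum_i\pi_i\le(\tau+GD)/\rho$. This minimization is therefore a linear program with explicit bounds and, up to logarithms, $O(n)$ variables and constraints. A short-step interior-point method (Ref. 2) solves it to accuracy $\tau/2$ within the stated cost. Setting $w=z^\circ$ gives the result. □

**3.2. Algorithm.** For a sufficiently large constant $C_2$, depending only on $d$, set

$$G=(nL)^{C_2},\qquad\mu=\frac{\epsilon}{8GL^{d+2}},\qquad\zeta=\frac{\epsilon}{16G^2L^2},\qquad\tau=\frac{\mu\zeta^d}{C_2n^d},\qquad\theta=2^{-d-4}.$$

On $\mathcal Z_0$, the number $G$ bounds $|F|$ and all $|V_k|$, both before and after Step 1. By Lemma 3.1(ii), it also bounds their estimates below.

**Step 1. Initialization.** Add $\mu|z|^{d-2}z$ to $V_0$ and to $F$, and add $\mu|z|^d$ to every $p_k$. Apply Lemma 3.1 to the resulting maps $V_0,\dots,V_m$, obtaining norms $\|\cdot\|_k$ and estimators $\tilde V_k^\circ$. Set the anchor $a=0$.

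**Step 2. Expansion.** Expand each $V_k(a+\xi)$ and $p_k(a+\xi)$ in powers of $\xi$. Their leading parts are $V_k^\circ(\xi)$ and $\langle V_k^\circ(\xi),\xi\rangle/d$. Define $\tilde V_k$ and $\tilde p_k$ by using $\tilde V_k^\circ$ in these parts and evaluating all lower terms exactly. Put $\tilde F=\tilde V_0+(F-V_0)$.

**Step 3. Cutting Planes.** Run the method of Lemma 3.2 with $\rho=\tau/(GL)^2$. Answer a query $z=a+\xi$ as follows.

(a) If $z\notin\mathcal Z_0$, return a unit separating vector as a nonproductive answer.

(b) Otherwise, if $\tilde p_k(z)>2\theta\|\xi\|_k^d$ for some $k\ge1$, return $\tilde V_k(z)$ as a nonproductive answer.

(c) Otherwise, return $\tilde F(z)$ as a productive answer.

**Step 4. Update.** Replace $a$ by $\sum_j\alpha_jz_j$. After $\lceil C_2\log(GL/\tau)\rceil$ updates, output $\hat z=(1-GL\zeta)a$. Until then, return to Step 2.

**3.3. Complexity of the Algorithm.** In this subsection, $F$ and $p_k$ denote the modified data of Step 1, and $F^0$ and $p_k^0$ denote the original data. Since $F$ is continuous, its variational inequality over the modified feasible set has a solution $z^*$. The origin is a Slater point, so there are multipliers $\lambda_k\ge0$ with $\lambda_kp_k(z^*)=0$ and

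$$\Big\langle F(z^*)+\sum_k\lambda_k\nabla p_k(z^*),\ z-z^*\Big\rangle\ge0,\qquad\forall z\in\mathcal Z_0.\tag{10}$$

Taking $z=0$ and using convexity gives $\sum_k\lambda_k\le GL^2$. Our proximity measure is

$$\Delta(u):=\|u\|_0^d+\sum_{k=1}^m\lambda_k\|u\|_k^d .$$

It is the $d$th power of a norm. The algorithm does not need to know it.

Put $\kappa=\tau/(GL)$ and $z^\circ=(1-\kappa)z^*$. Call a pass through Steps 2–4 successful if every estimate made in it satisfies (8) for the three directions $u=\xi$, $u=z-z^*$, and $u=z-z^\circ$. All three are fixed before the estimate is drawn.

**Theorem 3.1.** Under (A1)–(A3), a successful pass replaces an anchor $a\in\mathcal Z_0$ by an anchor $a_+\in\mathcal Z_0$ with

$$\Delta(a_+-z^*)\le\tfrac18\,\Delta(a-z^*)+\tfrac83\,\tau .$$

**Proof.** By Lemmas 2.1 and 3.1(i), for $z,w\in\mathcal Z_0$,

$$\langle F(z)-F(w),z-w\rangle\ge\|z-w\|_0^d,\tag{11a}$$

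$$p_k(w)\ge p_k(z)+\langle\nabla p_k(z),w-z\rangle+\|w-z\|_k^d.\tag{11b}$$

The right side of (8) is at most $\theta\|\xi\|^d+\theta\|u\|^d$. Taking $u=\xi$ in (8) also gives $|\tilde p_k(z)-p_k(z)|\le\theta\|\xi\|_k^d$.

First, we check the hypothesis of Lemma 3.2. By (A3), the ball of radius $\rho=\kappa/(GL)$ about $z^\circ$ lies in $\mathcal Z_0$, so it is retained in case (a). In case (b), we have $p_k(z)>\theta\|\xi\|_k^d$. By (11b),

$$\langle\tilde V_k(z),z^\circ-z\rangle\le p_k(z^\circ)-p_k(z)-(1-\theta)\|z^\circ-z\|_k^d+\theta\|\xi\|_k^d\le p_k(z^\circ)\le-\kappa/L .$$

So this answer is nonzero. Since its length is at most $G$, its cut also retains the ball. Lemma 3.2 and $|z^\circ-z^*|\le\tau/G$ now give

$$\sum_j\alpha_j\langle\tilde F(z_j),z_j-z^*\rangle\le2\tau .\tag{12}$$

Next, consider a productive query $z$. It satisfies $p_k(z)\le3\theta\|\xi\|_k^d$ for all $k\ge1$. By (11a), (10), (11b), and complementarity,

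$$\langle F(z),z-z^*\rangle\ge\|z-z^*\|_0^d-\sum_k\lambda_k\langle\nabla p_k(z^*),z-z^*\rangle\ge\Delta(z-z^*)-\sum_k\lambda_kp_k(z).$$

Including the error in $\tilde F$, we obtain

$$\langle\tilde F(z),z-z^*\rangle\ge(1-\theta)\Delta(z-z^*)-3\theta\Delta(\xi).$$

We have $\Delta(\xi)\le2^{d-1}[\Delta(z-z^*)+\Delta(a-z^*)]$. By the choice of $\theta$,

$$\langle\tilde F(z),z-z^*\rangle\ge\tfrac34\,\Delta(z-z^*)-\tfrac3{32}\,\Delta(a-z^*).$$

Average this inequality with the weights $\alpha_j$, and use (12) and the convexity of $\Delta$. □

We can now state the complexity result.

**Theorem 3.2.** Let $d\ge4$ be fixed and even, and assume (A1)–(A3). With probability at least $1-\delta$, the algorithm returns a point $\hat z\in\mathcal Z$ with $\nu(\hat z)\le\epsilon$. It uses

$$O\big((m+1)\,\mathsf M_d(n)\big)+\tilde O\big((m+1)\,n^d\big)$$

operations and $\tilde O(n)$ calls to the oracles for $\mathcal Z_0$ and $\psi$.

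**Proof.** There are $\tilde O(1)$ passes, with $\tilde O((m+1)n)$ estimates in all. Choose $\delta'$ in Lemma 3.1 as $\delta$ divided by a constant multiple of this number. Then all passes are successful with probability at least $1-\delta$. Assume that they are.

Initially, $\Delta(a-z^*)\le(GL)^C$. By Theorem 3.1, the final anchor has $\Delta(a-z^*)\le4\tau$. Lemma 3.1(i) then gives $|a-z^*|\le\zeta$. Hence $p_k^0(a)\le G\zeta$, and convexity gives

$$p_k^0(\hat z)\le G\zeta-GL\zeta/L=0 .$$

So $\hat z\in\mathcal Z$. Also, $|\hat z-z^*|\le2GL^2\zeta=\epsilon/(8G)$.

It remains to account for the modification in Step 1. For $w\in\mathcal Z$, the point $w'=(1-\mu L^{d+1})w$ satisfies the modified constraints, by (A3). Thus $\langle F(z^*),z^*-w'\rangle\le0$, and

$$\langle F^0(z^*),z^*-w\rangle\le2\mu L^d+\mu GL^{d+2}\le\epsilon/4 .\tag{13}$$

Since $\phi$ is convex–concave, (13) implies $\nu(z^*)\le\epsilon/4$. The function $\nu$ is $2G$-Lipschitz on $\mathcal Z$, so $\nu(\hat z)\le\epsilon$.

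Step 1 has the stated cost by Lemma 3.1. Step 2 costs $O((m+1)n^d)$, because each monomial expands into at most $2^d$ monomials. After the expansion, the lower terms of each $V_k$ and $p_k$ have only $O(n^{d-1})$ coefficients. A query therefore costs $\tilde O((m+1)n^{d-1})$, and there are $\tilde O(n)$ queries. The remaining work is $\tilde O(n^4)$, which is within the bound since $d\ge4$. □

The saddle structure was used only to pass from (13) to $\nu$. Suppose instead that $V_0$ is any monotone polynomial map of degree at most $d-1$ on $\mathbb R^n$, that $F^0-V_0$ is continuous and monotone on $\mathcal Z_0$, and that $\mathcal Z$ is not necessarily a product. Under the bounds in (A3), the same algorithm, at the same cost, solves the variational inequality. Indeed, (13) and monotonicity give

$$\langle F^0(w),\hat z-w\rangle\le\epsilon,\qquad\forall w\in\mathcal Z .$$

## 4. Application: Robust Portfolio Optimization with Higher Moments

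The robust model of Ref. 1 describes returns by their means and covariances. An investor who is concerned with skewness and heavy tails also needs third and fourth moments, and these are dense tensors.

Let $u$ be a convex quartic loss function of one variable. Suppose that there are $m\ge1$ candidate distributions for the return vector $r\in\mathbb R^n$, each given by its moments up to order four. The expected loss of the portfolio $x$ under distribution $k$ is

$$f_k(x)=\mathbb E_k\,u(r^Tx).$$

This quartic is convex on the whole space, because it is an average of convex functions.

We may also keep a mean-variance term with interval uncertainty. Let $\bar r(y)$ and $Q(y)$ depend affinely on $O(n)$ parameters $y$, and put

$$\mathcal Y=\{y:\ y^L\le y\le y^U,\ Q(y)\succeq0\}.$$

For a polytope $\mathcal P$ of portfolios with $O(n)$ facets and a weight $\gamma\ge0$, consider

$$\min_{x\in\mathcal P}\Big\{\max_{1\le k\le m}f_k(x)+\max_{y\in\mathcal Y}\big[\gamma\,x^TQ(y)x-\bar r(y)^Tx\big]\Big\}.\tag{14}$$

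Introduce a bounded variable $s$ with the constraints $f_k(x)-s\le0$. Take $\phi_0=s$, and let $\psi$ be the cubic in brackets. Eliminate the equality constraints, and move a known strictly feasible point to the origin. Then (A1)–(A3) hold with $d=4$. A gradient of $\psi$ and a separation step each cost $O(n^3)$.

Theorem 3.2 solves (14) in $O(mn^{4.2})+\tilde O(mn^4)$ operations. Cutting planes with exact evaluations need $\tilde O(mn^5)$, and the moment data have size $\Theta(mn^4)$.

## 5. Comments and Conclusions

Polynomial saddle-point problems of fixed degree that satisfy (A1)–(A3) can be solved with one change of variables per polynomial and nearly linear further work. This includes the minimization of any convex polynomial subject to convex polynomial constraints, on a bounded and strictly feasible set.

The term $n^d$ cannot be avoided. Consider $|x|^d-c^Tx$, with $c$ chosen so that the minimizer is $(1,\dots,1)$. Adding $1/d$ times any monomial of degree $d$ preserves convexity and changes the gradient at that point by at least $1/d$. At accuracy $n^{-C}$, the two problems have no common solution. So a correct algorithm must read a constant fraction of the coefficients. If the matrix multiplication exponent is 2, our bound for one polynomial is therefore optimal up to $n^{o(1)}$ and logarithmic factors.

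The result has several limits. It concerns dense input and real arithmetic, and we have not analyzed rounding errors. The constants built into the algorithm depend only on $d$, but they come from a compactness argument and we have not estimated them. The sampled polynomials must be convex, or convex–concave, on the whole space. The cubic of Ref. 1 has this property only on its feasible set. It can appear as the term $\psi$, but our method does not speed up that problem on its own.

Two questions remain. One is whether the same running time is possible when convexity holds only on the feasible set. The other is whether the change of variables can be avoided, which would give nearly linear time without any assumption on matrix multiplication.
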